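\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{CellLock: Distribution-free learning of functions\\of polynomially many halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every Boolean function of $k\leq\sqrt n$ halfspaces in $\R^n$ can be learned from random examples in time $\exp(O(k^{7/2}n^{3/4}\log^2n))$, under an arbitrary distribution and without a margin.
The previous exponent $\sqrt n\,(\log n)^{O(k)}$ is sublinear only for $k=O(\log n/\log\log n)$, whereas ours is sublinear for $k=n^c$ with any $c<1/14$.
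The same bound holds for classification by ReLU networks with one hidden layer of $k$ neurons.
The main step isolates a cell of an unknown hyperplane arrangement using only unlabeled data.
\end{abstract}

\section{Introduction}

A single neuron is easy to learn.
Whatever the distribution of the inputs, linear programming learns a halfspace in polynomial time~\cite{BlumerEHW:89}.
For networks of several neurons, most of the theory assumes something about the inputs, such as a uniform distribution~\cite{KlivansOS:04} or a margin~\cite{KlivansS:08,PatelV:26}.
Without such assumptions, there is strong evidence that polynomial time is impossible once the number of neurons grows~\cite{KlivansSh:09,DanielyV:21,Tiegel:24}.
This evidence leaves a great deal of room below exponential time:
\begin{center}
\textit{Can a network of polynomial width be learned in subexponential time\\under every input distribution?}
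\end{center}

We work in the \textbf{distribution-free PAC model}.
The learner sees independent examples $(x,f(x))$, where $x$ follows an unknown distribution on $\R^n$.
With probability $1-\delta$, it must return a hypothesis of error at most $\epsilon$, which need not have the same form as $f$.
The classical route to subexponential time is to write $f$ as the sign of a low-degree polynomial, but an intersection of two halfspaces can require degree $\Omega(n)$~\cite{Sherstov:13}.
Alman, Patel and Servedio~\cite{AlmanPS:26} recently overcame this obstacle, learning any Boolean function of $k$ halfspaces in time $\exp(\sqrt n\,(\log n)^{O(k)})$.
Subsequently, Lu~\cite{Lu:26} obtained $\exp(O(\sqrt n))$ for the intersection of two halfspaces (at fixed accuracy and bit length), and \cite{Agnostic:26} treated compositions of halfspaces in the agnostic model, which we do not consider.

The exponent in~\cite{AlmanPS:26} is exponential in $k$, and it reaches $n$ when $k$ has order $\log n/\log\log n$.
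To our knowledge, no bound of the form $\exp(n^{1-\Omega(1)})$ was known for arbitrary functions of even $\log n$ halfspaces.
We obtain the running time
\[
\exp\Big(O\big(k^{7/2}n^{3/4}\log^2n\big)\Big)\cdot\poly\big(1/\epsilon,\log(1/\delta)\big);
\]
see Theorem~\ref{thm.learning}.
This answers the above question affirmatively for width $n^c$ with any $c<1/14$.
It applies to layered threshold networks of any depth with $k$ neurons in the first layer, and to the sign of a ReLU network with one hidden layer of $k$ neurons.
For constant $k$, the algorithm of~\cite{AlmanPS:26} remains faster.
Our result rests on an unsupervised problem:

\begin{problem}[cell isolation]
\label{prob.isolation}
Let $\D$ be a distribution on $\R^d\setminus\{0\}$, and let $w_1,\ldots,w_k\in\R^d$ be unknown vectors such that each hyperplane $w_i^\perp$ has $\D$-measure zero.
For how small a $T$ can we use samples from $\D$ to produce, with probability at least $e^{-T}$, a set $R$ with $\D(R)\geq e^{-T}$ on which $(\sgn\langle w_i,x\rangle)_{i\in[k]}$ is nearly constant?
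\end{problem}

Labels let us recognize a useful $R$ among $e^{O(T)}$ attempts, and boosting does the rest.
This plan comes from~\cite{AlmanPS:26}, as does the combination of Forster transforms with random halfspaces that we use to carry it out.
A Forster transform gives one unknown halfspace a margin of order $1/\sqrt d$ on part of the distribution, and then about $\sqrt d$ lucky random cuts make that halfspace nearly constant.
The difficulty lies in repeating this.
The cuts for the second halfspace discard almost all of the mass, and what survives may consist of the rare exceptions to the first.

Our algorithm, which we call \textbf{CellLock}, relies on two ideas.
First, we measure progress by a single score that sums over the halfspaces, so that giving up on one of them can count as progress.
If this score were linear in the margins, it could increase about $\sqrt d$ times at a cost of $\sqrt d$ cuts each, and we would gain nothing.
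We therefore make it concave for halfspaces that acquire a large margin, which we call \emph{locked}.
Second, random cuts are only efficient for linear scores, and so we replace the concave terms by their tangents.
To locate the tangents, we run a perceptron~\cite{Novikoff:62} for each locked halfspace, guessing its mistakes.
The mistake bound holds no matter how the distribution changes in the meantime, and only $O(k)$ perceptrons are ever started.

Section~2 collects two tools.
Section~3 defines CellLock and solves Problem~\ref{prob.isolation} with $T=O(k^{7/2}d^{3/4}\log^2d)$.
Section~4 derives the learning algorithm, and Section~5 discusses what remains open.

\section{Distribution-free tools}

Throughout, $d\geq2$, $\sgn(0)=1$, and $\|\cdot\|$ is the Euclidean norm.
Running times count real arithmetic operations, including square roots and Gaussian or uniform draws, at unit cost.
All implied constants are universal.

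\subsection{The geometry of charts}

\begin{definition}
A \textbf{chart} is a map $\varphi\colon\R^d\to\R^d$ specified by a subspace $W$ and an injective linear map $A\colon W\to\R^d$, with $\varphi(x)=Ax/\|Ax\|$ for $x\in W\setminus\{0\}$ and $\varphi(x)=0$ otherwise.
\end{definition}

We use the algorithmic form of Forster's theorem~\cite{Forster:02} due to Diakonikolas, Tzamos and Kane.

\begin{theorem}[Forster decomposition~\cite{DiakonikolasTK:23}]
\label{thm.forster}
There is a randomized, strongly polynomial algorithm that takes a finite multiset $X\subseteq\R^d\setminus\{0\}$ and, with probability at least $3/4$, returns a subspace $W$ of dimension $r\geq1$ and a linear isomorphism $A\colon W\to\R^r$ such that
\[
|X\cap W|\geq\frac rd|X|,
\qquad
\frac1{|X\cap W|}\sum_{x\in X\cap W}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}\succeq\frac1{2r}I_r.
\]
\end{theorem}

\begin{lemma}
\label{lem.chart}
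From $\poly(d)$ samples of a distribution $\mu$ on $\R^d\setminus\{0\}$, one can compute a chart $\varphi$ in time $\poly(d)$ with the following property.
If $\mu(w^\perp)=0$, then with probability at least $1/2$, there is a unit vector $u$ such that
\begin{itemize}
\item[(i)]
$\langle u,\varphi(x)\rangle$ is a positive multiple of $\langle w,x\rangle$ whenever $\varphi(x)\neq0$, and
\item[(ii)]
$\mu\big(|\langle u,\varphi(x)\rangle|\geq\frac1{2\sqrt d}\big)\geq\frac1{8d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm.forster} to the sample $X$, and view $\R^r$ as a subspace of $\R^d$.
Almost surely $X$ avoids $w^\perp$, and so $z\mapsto\langle w,A^{-1}z\rangle$ is a nonzero functional on $\R^r$.
Normalizing it gives a unit vector $u\in\R^r$ that satisfies (i).

The quantity $\langle u,\varphi(x)\rangle^2$ lies in $[0,1]$, and its average over $X$ is at least $\frac rd\cdot\frac1{2r}=\frac1{2d}$.
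Hence it is at least $\frac1{4d}$ on at least a $\frac1{4d}$ fraction of $X$.
Apart from the origin, the set where this occurs is the intersection of a subspace with the solution set of a quadratic inequality.
Such sets have VC dimension $O(d^2)$.
With $\poly(d)$ samples, their empirical and true measures therefore agree to within $\frac1{8d}$, uniformly, with probability at least $3/4$~\cite{VapnikC:71}.
This gives (ii).
\end{proof}

\subsection{Conditions for a useful cut}

The next lemma is a consequence of a standard Gaussian identity.

\begin{lemma}
\label{lem.cut}
Let $\mu_1,\mu_2$ be distributions, and let $\Psi$ take values in the unit sphere of $\R^m$.
Suppose $\|\E_{\mu_1}\Psi-\E_{\mu_2}\Psi\|\geq\Delta>0$.
Draw $g\sim\mathcal N(0,I_m)$ and put $C=\{x:\langle g,\Psi(x)\rangle\geq0\}$.
Then $\mu_1(C)-\mu_2(C)\geq\Delta/4$ with probability at least $\Delta^2/32$.
\end{lemma}

\begin{proof}
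Put $Z=\mu_1(C)-\mu_2(C)$, and let $u$ be the unit vector in the direction of $\E_{\mu_1}\Psi-\E_{\mu_2}\Psi$.
Every unit vector $z$ satisfies $\E[\langle g,u\rangle\mathbf 1_{\langle g,z\rangle\geq0}]=\langle u,z\rangle/\sqrt{2\pi}$.
Thus $\E[\langle g,u\rangle Z]\geq\Delta/\sqrt{2\pi}$, and Cauchy--Schwarz gives $\E Z^2\geq\Delta^2/8$.
Since $|Z|\leq1$, it follows that $\Pr(|Z|\geq\Delta/4)\geq\Delta^2/16$.
Finally, replacing $g$ with $-g$ negates $Z$ almost surely, and so $Z$ is symmetric.
\end{proof}

\section{Cell isolation with CellLock}

Fix $1\leq k\leq\sqrt d$, and define
\[
\rho:=12\sqrt d,
\quad
Y:=\big\lceil64d^{1/4}k^{-1/2}\big\rceil,
\quad
B:=4kY,
\quad
\eta:=(kB)^{-1/2},
\quad
q(t):=B\big(2-(t-3)^2\big).
\]
Note that $64\leq Y\leq65d^{1/4}k^{-1/2}$.
The function $q$ is at most $2B$ everywhere, at least $B$ on $[2,4]$, and at most $-7B$ on $(-\infty,0]$.

A \textbf{state} consists of a region $R\subseteq\R^d$, an integer \textbf{level} $a\in[0,2kB]$, disjoint sets $I,J\subseteq[k]$ of \textbf{loose} and \textbf{locked} indices, a chart $\varphi_i$ for each $i\in I\cup J$, and an estimate $\hat v_i\in\R^d$ for each $i\in J$.
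We write $\mu$ for $\D$ conditioned on $R$.
A state determines
\[
\hat y_i(x):=\langle\hat v_i,\varphi_i(x)\rangle,
\qquad
\hat Q:=\sum_{i\in J}q(\hat y_i),
\qquad
K:=\{x:\hat Q(x)\geq a-2kY\},
\]
as well as the vector-valued function
\begin{equation}
\label{eq.features}
\Phi:=\mathbf 1_K\cdot\Big(c,\ (\rho\varphi_i)_{i\in I},\ \big(16k\rho(3-\hat y_i)\varphi_i\big)_{i\in J}\Big),
\qquad
c:=1-a-3|I|+B\sum_{i\in J}(\hat y_i^2-7).
\end{equation}
This function is bounded.
Indeed, on $K$ we have $\hat Q\geq-B$, and so $\sum_{i\in J}(\hat y_i-3)^2\leq2k+1\leq3k$.
Since $|t^2-7|\leq2(t-3)^2+18$, this gives $|c|\leq27kB\leq7020k^{3/2}d^{1/4}$ on $K$.
The remaining blocks have total squared norm at most $k\rho^2+768k^3\rho^2$.
Hence $\|\Phi\|\leq S:=8000k^{3/2}\sqrt d$ everywhere, and
\[
\Psi:=\frac1S\Big(\Phi,\ \sqrt{S^2-\|\Phi\|^2}\Big)
\]
takes values in a unit sphere.

CellLock starts from $R=\R^d$, $a=0$ and $I=J=\emptyset$.
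At each step, it chooses uniformly among the following moves, of which there are at most $6k$:
\begin{itemize}
\item
$\mathsf{Add}(i)$, for $i\notin I\cup J$.
Compute $\varphi_i$ by applying Lemma~\ref{lem.chart} to $\mu$, put $i$ in $I$, and increase $a$ by $1$.
\item
$\mathsf{Drop}(i)$, for $i\in I\cup J$.
Remove $i$, and increase $a$ by $1$.
\item
$\mathsf{Lock}(i)$, for $i\in I$.
Move $i$ to $J$ with its chart, set $\hat v_i=0$ and $I=\emptyset$, and increase $a$ by $kY$.
\item
$\mathsf{Correct}(i,s)$, for $i\in J$ and $s\in\{\pm1\}$.
Draw $x\sim\mu$, and add $s\eta\varphi_i(x)$ to $\hat v_i$.
\item
$\mathsf{Cut}$.
Draw a standard Gaussian vector $g$, and intersect $R$ with $\{x:\langle g,\Psi(x)\rangle\geq0\}$.
\item
$\mathsf{Stop}$.
Output $R$.
\end{itemize}
The region is stored as its list of cuts, each with the map $\Psi$ in force at the time, and $\mu$ is sampled by rejection.
Given a budget $T$, CellLock aborts if it exceeds $T$ moves, if $a$ exceeds $2kB$, or if a draw from $\mu$ takes more than $e^{2T}$ attempts.

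\begin{theorem}
\label{thm.isolation}
There is a budget $T=O(k^{7/2}d^{3/4}\log^2d)$ for which CellLock runs in time $e^{O(T)}$ and has the following property.
For every $\D$ and $w_1,\ldots,w_k$ as in Problem~\ref{prob.isolation}, with probability at least $e^{-T}$, it outputs a region $R$ such that $\D(R)\geq e^{-T}$ and, for some $\sigma\in\{\pm1\}^k$,
\[
\D\Big(\sigma_i\langle w_i,x\rangle>0\text{ for every }i\in[k]~\Big|~R\Big)\geq1-\frac1{64d^{3/2}}.
\]
Membership in $R$ can be tested in time $\poly(d)$.
\end{theorem}

To prove this, we exhibit a short sequence of lucky moves.
These are guided by data that the algorithm never sees.

\begin{definition}
A \textbf{witness} for a state assigns to each $i\in I\cup J$ a vector $v_i\in\R^d$ and a sign $\sigma_i$ such that, writing $y_i(x):=\langle v_i,\varphi_i(x)\rangle$,
\begin{itemize}
\item[(i)]
$y_i(x)>0$ implies $\sigma_i\langle w_i,x\rangle>0$, and
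\item[(ii)]
$\|v_i\|\leq\rho$ for $i\in I$, and $\|v_i\|\leq2\rho/Y$ for $i\in J$.
\end{itemize}
The corresponding \textbf{score} is the function
\[
L:=\sum_{i\in I}\big(\min\{y_i,Y\}-3\big)+Q,
\qquad\text{where}\qquad
Q:=\sum_{i\in J}q(y_i).
\]
\end{definition}

Each index contributes at most $2B$, and so $L\leq2kB$.
Also, index $i$ contributes at most $-3$ wherever $y_i\leq0$, which is why dropping an index can raise the score.
We distinguish four sets:
\begin{align*}
G&:=\{L\geq a\},
&
P&:=\{Q\geq a-3kY\text{ and }y_i>Y\text{ for some }i\in I\},\\
N&:=\{L<a-2\},
&
E&:=\{|y_i-\hat y_i|>\eta\text{ for some }i\in J\}.
\end{align*}
In words, points of $G$ reach the current level, and points of $N$ fall well short of it.
Points of $P$ offer a chance to lock an index, and points of $E$ offer a chance to correct an estimate.
The following lemma says that away from $P$ and $E$, the known features $\Phi$ separate $G$ from $N$ linearly.

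\begin{lemma}
\label{lem.linear}
For every state and witness, there is a vector $\theta$ with $\|\theta\|\leq\sqrt{2k}$ such that $\langle\theta,\Phi\rangle\geq1$ on $G\setminus E$ and $\langle\theta,\Phi\rangle\leq0$ on $N\setminus(E\cup P)$.
\end{lemma}

Before the proofs, we explain the exponent $3/4$, ignoring $k$ and logarithms.
The level can rise about $Y$ times, and removing $N$ takes about $\sqrt d$ cuts each time.
A tangent to $q$ has error $B(y_i-\hat y_i)^2$, and so estimates of accuracy $\eta\approx Y^{-1/2}$ suffice.
Maintaining them takes $\|v_i\|^2/\eta^2\approx d/Y$ corrections.
The two costs $Y\sqrt d$ and $d/Y$ balance at $Y=d^{1/4}$.

\begin{proof}[Proof of Theorem~\ref{thm.isolation}]
Put $M:=\sqrt{2k}\,S=O(k^2\sqrt d)$ and
\[
\alpha:=\frac1{128d^2},
\qquad
\xi:=\frac\alpha{8M},
\qquad
\beta:=\frac\xi{k\rho},
\qquad
\zeta:=\frac{\alpha\beta}{8M}.
\]
These four numbers are all at least $d^{-O(1)}$, and $\beta\leq\alpha$.
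Call a state with a witness \emph{viable} if
\[
\mu(G)>0
\qquad\text{and}\qquad
\mu(G)\geq\beta\mu(N).
\]
In particular, $\mu(G)\geq\beta$ implies viability.
The initial state is viable, since $L=a=0$.
Also, $\mu(G)>0$ forces $a\leq2kB$, and so a move that preserves viability never causes an abort on account of the level.

For each viable pair, we now designate a move and a set of \emph{lucky} outcomes, after which the algorithm has either stopped or is again viable.
We use the first of the following cases that applies.
Primes denote quantities after the move.

\medskip\noindent
\textbf{Case 1: $\mu(N)\leq\alpha$, and some $i$ lies outside $I\cup J$.}
The move is $\mathsf{Add}(i)$.
It is lucky if the conclusion of Lemma~\ref{lem.chart} holds for $w_i$, which has probability at least $1/2$.
In that event, there is a sign $\sigma_i$ for which $v_i:=\rho\sigma_iu$ satisfies $\mu(y_i\geq6)\geq\frac1{16d}$, and this extends the witness.
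On $\{y_i\geq6\}\setminus N$, we have $L'\geq(a-2)+3=a'$.
Hence $\mu(G')\geq\frac1{16d}-\alpha\geq\beta$.

\medskip\noindent
\textbf{Case 2: $\mu(N)\leq\alpha$, and $\mu(y_i\leq0)\geq2\alpha$ for some $i$.}
The move is $\mathsf{Drop}(i)$, and it is always lucky.
On $\{y_i\leq0\}\setminus N$, we again have $L'\geq(a-2)+3=a'$.
Hence $\mu(G')\geq\alpha\geq\beta$.

\medskip\noindent
\textbf{Case 3: $\mu(N)\leq\alpha$.}
The move is $\mathsf{Stop}$.
Here $I\cup J=[k]$, and $\mu(y_i\leq0)<2\alpha$ for every $i$.
By property (i) of the witness, $\sigma_i\langle w_i,x\rangle>0$ for every $i$, except on a set of $\mu$-measure at most $2k\alpha\leq1/(64d^{3/2})$.

\medskip\noindent
In the remaining cases $\mu(N)>\alpha$, and so viability gives $\mu(G)\geq\alpha\beta$.

\medskip\noindent
\textbf{Case 4: $\mu(P)\geq\xi$.}
Every loose index satisfies $y_i\leq\rho$, and at most $\rho$ intervals of the form $[2^jY,2^{j+1}Y]$ with $j\geq0$ are needed to cover $(Y,\rho]$.
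Thus there are $i\in I$ and $Y_*\geq Y$ such that
\[
\mu\big(Q\geq a-3kY\text{ and }Y_*\leq y_i\leq2Y_*\big)\geq\frac\xi{k\rho}=\beta.
\]
The move is $\mathsf{Lock}(i)$, and it is always lucky.
Take $v_i':=2v_i/Y_*$, which has norm at most $2\rho/Y$.
On the displayed set, $y_i'\in[2,4]$, and so
\[
L'=Q+q(y_i')\geq a-3kY+B=a+kY=a'.
\]
Hence $\mu(G')\geq\beta$.

\medskip\noindent
\textbf{Case 5: $\mu(E)\geq\zeta$.}
There are $i\in J$ and $s\in\{\pm1\}$ such that $\mu(s(y_i-\hat y_i)>\eta)\geq\zeta/(2k)$.
The move is $\mathsf{Correct}(i,s)$, and it is lucky if $x$ is drawn from this set.
In that event,
\begin{equation}
\label{eq.perceptron}
\|v_i-\hat v_i'\|^2
=\|v_i-\hat v_i\|^2-2\eta s\big(y_i(x)-\hat y_i(x)\big)+\eta^2\|\varphi_i(x)\|^2
\leq\|v_i-\hat v_i\|^2-\eta^2.
\end{equation}
This move does not change $\mu$, $G$ or $N$.

\medskip\noindent
\textbf{Case 6: none of the above.}
The move is $\mathsf{Cut}$.
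We have
\[
\mu(E\mid G)\leq\frac\zeta{\alpha\beta}=\frac1{8M},
\qquad
\mu(E\cup P\mid N)\leq\frac{\zeta+\xi}\alpha\leq\frac1{4M}.
\]
Take $\theta$ from Lemma~\ref{lem.linear}.
Since $|\langle\theta,\Phi\rangle|\leq M$ everywhere,
\[
\E_\mu\big[\langle\theta,\Phi\rangle\mid G\big]\geq1-\frac{M+1}{8M}\geq\frac34,
\qquad
\E_\mu\big[\langle\theta,\Phi\rangle\mid N\big]\leq\frac14.
\]
It follows that $\|\E_\mu[\Psi\mid G]-\E_\mu[\Psi\mid N]\|\geq\frac1{2M}$.
Call the cut $C$ lucky if $\mu(C\mid G)-\mu(C\mid N)\geq\frac1{8M}$.
By Lemma~\ref{lem.cut}, this has probability at least $1/(128M^2)$.
In that event $\mu'(G)>0$, and
\begin{equation}
\label{eq.gain}
\mu(C)\geq\frac{\alpha\beta}{8M},
\qquad
\frac{\mu'(G)}{\mu'(N)}
=\frac{\mu(C\mid G)}{\mu(C\mid N)}\cdot\frac{\mu(G)}{\mu(N)}
\geq\Big(1+\frac1{8M}\Big)\frac{\mu(G)}{\mu(N)},
\end{equation}
where a ratio with zero denominator is read as $+\infty$.
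In particular, viability is preserved.

\medskip
Next, we bound the length of any sequence of designated moves with lucky outcomes.
The level never decreases and stays at most $2kB=8k^2Y$.
Thus at most $8k^2Y$ moves change the level, and at most $8k$ of them are $\mathsf{Lock}$ moves.
While an index stays locked, its vector $v_i$ is fixed, and its estimate starts at $0$.
By \eqref{eq.perceptron}, the number of $\mathsf{Correct}$ moves is therefore at most
\[
8k\cdot\frac{(2\rho/Y)^2}{\eta^2}=\frac{128k^3\rho^2}Y=O(k^{7/2}d^{3/4}).
\]
While the level stays constant, so do $G$ and $N$.
The ratio $\mu(G)/\mu(N)$ is at least $\beta$ by viability, and it is at most $1/\alpha$ just before each cut.
By \eqref{eq.gain}, there are $O(M\log d)$ cuts at each level.
Overall, the sequence reaches $\mathsf{Stop}$ within
\[
H=O\big(k^2Y\cdot M\log d+k^{7/2}d^{3/4}\big)=O(k^{7/2}d^{3/4}\log d)
\]
moves.

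Finally, CellLock chooses the designated move with probability at least $1/(6k)$.
Hence there is $p=d^{-O(1)}$ such that, if sampling is allowed unlimited attempts, each step is designated and lucky with conditional probability at least $2p$, and each lucky cut keeps at least a fraction $p$ of the region's mass.
Take $T=C_0H\log(1/p)$ for a sufficiently large constant $C_0\geq1$.
Along a lucky sequence, we always have $\D(R)\geq p^H\geq e^{-T}$.
A draw from $\mu$ then aborts with probability $\exp(-\Omega(e^T))$, independently of the value it would return.
Since a move makes $\poly(d)$ draws, it aborts with probability at most $1/2$.
Therefore CellLock follows a lucky sequence all the way to Case~3 with probability at least $p^H\geq e^{-T}$.
The claims about running time hold because there are at most $T=\poly(d)$ moves, and each cut can be evaluated in time $\poly(d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.linear}]
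Take
\[
\theta:=\Big(1,\ (v_i/\rho)_{i\in I},\ \big(Yv_i/(2\rho)\big)_{i\in J}\Big).
\]
Each block has norm at most $1$, and so $\|\theta\|^2\leq k+1\leq2k$.
By \eqref{eq.features} and $B=4kY$, we have $\langle\theta,\Phi\rangle=\mathbf 1_K\cdot(\tilde L-a+1)$, where
\[
\tilde L:=\sum_{i\in I}(y_i-3)+\sum_{i\in J}\Big(B(\hat y_i^2-7)+2B(3-\hat y_i)y_i\Big).
\]
The $i$th term of the second sum is the tangent to $q$ at $\hat y_i$, evaluated at $y_i$, and it equals $q(y_i)+B(y_i-\hat y_i)^2$.
Therefore
\begin{equation}
\label{eq.tangent}
\tilde L=L+\sum_{i\in I}\max\{y_i-Y,0\}+B\sum_{i\in J}(y_i-\hat y_i)^2.
\end{equation}

We claim that
\begin{equation}
\label{eq.close}
|Q(x)-\hat Q(x)|\leq kY
\qquad\text{whenever }x\notin E\text{ and }\max\{Q(x),\hat Q(x)\}\geq-B.
\end{equation}
To see this, let $(z_i)_{i\in J}$ be whichever of $(y_i(x))_{i\in J}$ and $(\hat y_i(x))_{i\in J}$ attains the maximum.
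Then $\sum_i(z_i-3)^2\leq3k$, and so $\sum_i|z_i-3|\leq\sqrt3k$.
Expanding $q$ around each $z_i$ and using $Y\geq64$ gives
\[
|Q(x)-\hat Q(x)|
\leq2\sqrt3\,kB\eta+kB\eta^2
=4\sqrt3\,k\sqrt Y+1
\leq8k\sqrt Y
\leq kY.
\]

Suppose $x\in G\setminus E$.
The loose indices contribute at most $kY$ to the score, and so $Q(x)\geq a-kY\geq-B$.
Then \eqref{eq.close} gives $x\in K$, and \eqref{eq.tangent} gives $\langle\theta,\Phi(x)\rangle\geq L(x)-a+1\geq1$.

Now suppose $x\in N\setminus(E\cup P)$.
If $x\notin K$, then $\Phi(x)=0$.
Otherwise, $\hat Q(x)\geq a-2kY\geq-B$, and so \eqref{eq.close} gives $Q(x)\geq a-3kY$.
Since $x\notin P$, every loose index satisfies $y_i(x)\leq Y$.
Then \eqref{eq.tangent} gives $\tilde L(x)\leq L(x)+kB\eta^2<a-1$, that is, $\langle\theta,\Phi(x)\rangle<0$.
\end{proof}

\section{Learning with CellLock}

\begin{definition}
A function $f\colon\R^n\to\{\pm1\}$ is a \textbf{piecewise halfspace over $k$ hyperplanes} if there are affine functions $\ell_1,\ldots,\ell_k$ and $\{m_s\}_{s\in\{\pm1\}^k}$ such that
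\[
f(x)=\sgn m_{s(x)}(x),
\qquad\text{where}\qquad
s(x):=\big(\sgn\ell_1(x),\ldots,\sgn\ell_k(x)\big).
\]
\end{definition}

Taking each $m_s$ to be constant gives every Boolean function of $k$ halfspaces.
The class also contains every ReLU classifier $\sgn(b_0+\sum_{i=1}^kb_i\max\{\ell_i(x),0\})$, since the network is affine wherever $s(x)$ is constant.

\begin{theorem}
\label{thm.learning}
For $n\geq2$ and $1\leq k\leq\sqrt n$, piecewise halfspaces over $k$ hyperplanes in $\R^n$ are PAC learnable under arbitrary distributions, from random examples, in time
\[
\exp\Big(O\big(k^{7/2}n^{3/4}\log^2n\big)\Big)\cdot\poly\big(1/\epsilon,\log(1/\delta)\big).
\]
\end{theorem}

The bound does not depend on the weights or on any margin.
Some polynomial dependence of the exponent on $k$ is necessary, since the class shatters $2^k$ points.

\begin{proof}[Proof of Theorem~\ref{thm.learning}]
We use boosting in the following form~\cite{Schapire:90,Freund:95}.
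Suppose that under every distribution, a learner returns with probability at least $2/3$ a $\{\pm1\}$-valued hypothesis $h$ with $\E[fh]\geq\gamma_0$, and that both learning and evaluation take time at most $t_0$.
Then the class is PAC learnable in time $\poly(t_0,1/\gamma_0,1/\epsilon,\log(1/\delta))$.
Put $d=n+1$, and let $T$ be the budget in Theorem~\ref{thm.isolation}.
It suffices to achieve $t_0=e^{O(T)}$ and $\gamma_0=e^{-O(T)}$.

Append a coordinate equal to $1$ to each input, so that affine functions become linear and the input distribution $\D$ is supported on $\R^d\setminus\{0\}$.
First assume that the zero sets of all the $\ell_i$ and $m_s$ have $\D$-measure zero.
Generate a \emph{candidate} as follows.
Run CellLock to obtain $R$, and apply Lemma~\ref{lem.chart} to $\mu=\D(\cdot\mid R)$ to obtain one more chart $\varphi$, with the same limit on sampling attempts.
Draw $j\in[d]$, $\kappa\in\{\pm1\}$ and $\tau\in[-1,1]$ uniformly, and output
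\[
h(x):=\sgn\big(\kappa\,\mathbf 1_R(x)\varphi(x)_j-\tau\big).
\]
If any step aborts, output a constant function.

With probability $e^{-O(T)}$, the conclusion of Theorem~\ref{thm.isolation} holds for the $\ell_i$ with some $\sigma$, and the conclusion of Lemma~\ref{lem.chart} holds for $m_\sigma$ with some $u$.
In this event, $f(x)\langle u,\varphi(x)\rangle=|\langle u,\varphi(x)\rangle|$ whenever $s(x)=\sigma$, and so
\[
\E_\mu\big[f\langle u,\varphi\rangle\big]
\geq\frac1{8d}\cdot\frac1{2\sqrt d}-\frac2{64d^{3/2}}
=\frac1{32d^{3/2}}.
\]
Since $u$ is a unit vector, some $j$ and $\kappa$ then satisfy
\[
\E_\D\big[f\cdot\kappa\,\mathbf 1_R\,\varphi_j\big]\geq\gamma:=\frac{e^{-T}}{32d^2},
\]
where $\varphi_j$ denotes the $j$th coordinate of $\varphi$.
This pair is drawn with probability $1/(2d)$.
Since $\E_\tau\sgn(z-\tau)=z$ for $z\in[-1,1]$, the correlation $\E_\D[fh]$ then has mean at least $\gamma$ over $\tau$.
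It never exceeds $1$, and so it is at least $\gamma/2$ with probability at least $\gamma/2$.
Overall, a candidate has correlation at least $\gamma/2$ with probability $e^{-O(T)}$.

To remove the assumption on zero sets, add a constant $\lambda>0$ to every $\ell_i$ and $m_s$, and call the resulting function $f_\lambda$.
The assumption holds for all but countably many $\lambda$, and $\D(f_\lambda\neq f)\to0$ as $\lambda\to0$.
Candidates are generated without labels, and so we may apply the above to $f_\lambda$ for a suitably small $\lambda$.
It follows that in general, a candidate has correlation at least $\gamma/4$ with $f$ with probability $e^{-O(T)}$.

Finally, generate $e^{O(T)}$ independent candidates, estimate all of their correlations to within $\gamma/16$ from $e^{O(T)}$ labeled examples by Hoeffding's inequality, and return the best one.
With probability at least $2/3$, its correlation is at least $\gamma_0:=\gamma/8$.
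\end{proof}

\section{Discussion}

We showed that a cell of an unknown arrangement of $k$ hyperplanes can be isolated at a cost whose exponent is polynomial in $k$ and sublinear in the dimension.
This gives subexponential-time learning of polynomially wide networks under every distribution.
Several questions remain.

First, we do not claim that the exponents are optimal.
Is the running time $\exp(\sqrt n\cdot\poly(k,\log n))$ achievable?
In our argument, the exponent $3/4$ balances the number of levels against the perceptron's mistakes, and so an improvement would seem to require a cheaper way to impose a concave score.
It would also be interesting to know whether time $2^{o(n)}$ is possible for all $k\leq n^{1-\Omega(1)}$.

Next, our result covers only one hidden layer of ReLUs.
In a deeper network, the hyperplanes of later layers depend on the cell of the first, and so there may be exponentially many of them.
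The bound $L\leq2kB$, which limits the number of levels, is then too weak to be useful.

Finally, we assumed noiseless labels.
CellLock never looks at the labels, but it only finds some region on which the target is simple, and an adversary could concentrate its noise there.
An agnostic version of Theorem~\ref{thm.learning} would need a further idea.

\end{document}
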